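# A Recurrence-Free Analysis of Greedy Algorithms for Budgeted Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a social network, positive node costs, and a budget, *budgeted influence maximization (BIM)* asks for an affordable seed set of largest expected influence. Reverse sampling turns this into a coverage problem. For that problem, Bian, Guo, Wang, and Yu prove that the better of the greedy set and the best affordable single node achieves a ratio of about $0.355$. They extend the guarantee to a threshold variant with parameter $\xi\in(0,1)$.

We give one short proof of both results. In place of solving the usual greedy recurrence, we substitute one inequality into itself and expand a square. This yields the ratios $3/8$ and $3(1-\xi)/(8-5\xi)$, both strictly larger than the original ones. Better constants are known for the exact greedy algorithm. Our contribution is the simplicity of the argument.

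## 1. INTRODUCTION

*Influence maximization* [8] models the choice of initial users for a viral marketing campaign. When users charge different prices, the standard approach repeatedly buys the affordable user with the best benefit-cost ratio, and then compares the resulting set with the best affordable single user. Bian et al. [3] build their IMAGE framework on this *budgeted greedy* algorithm and on a faster *budgeted threshold-greedy* algorithm. Their main approximation result [3, Theorems 1 and 2] states that, for coverage with positive costs, these algorithms achieve the ratio $\rho(\alpha)$ defined by

$$\rho(\alpha)=1-e^{-\alpha\eta}=(1-\eta)(1-e^{-\alpha}). \tag{1}$$

Here $\eta\in(0,1)$ is the unique solution of the second equality. The parameter is $\alpha=1$ for budgeted greedy and $\alpha=1-\xi$ for the threshold variant.

Their proof solves a recurrence and then passes through three levels of cases, one of which needs an auxiliary optimum and a fractional node. Shorter analyses of budgeted greedy are known [2, 6, 15]. However, every proof we know of a ratio above $1/3$ for this algorithm solves a recurrence, or a differential inequality, for the value of the greedy set.

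We show that this step is unnecessary. Our contributions are as follows.

- We prove the ratio $3\alpha/(3+5\alpha)$ for both algorithms on coverage instances with positive costs. The proof uses no induction, exponential estimate, fractional node, or optimization over a parameter.
- We check that this ratio exceeds $\rho(\alpha)$ for all $\alpha\in(0,1]$, so the theorems of [3] follow at full strength.

For completeness, we also derive the guarantee on expected influence when the number of samples is fixed in advance. The adaptive stopping rule and running time of IMAGE are outside our scope.

## 2. PRELIMINARIES

Section 2.1 fixes the notation. Section 2.2 recalls the two algorithms and the shortest earlier analyses.

### 2.1 Problem Definition

Let $G=(V,E)$ be a network with $n$ nodes, costs $c(v)>0$, and budget $B$. Write $c(S)=\sum_{v\in S}c(v)$. A set $S$ is *feasible* if $c(S)\le B$, and a node $u$ *fits* $S$ if $S\cup\{u\}$ is feasible. We assume that some single node is feasible, as the problem is otherwise trivial. Let $\sigma(S)$ be the expected number of nodes activated by $S$ under the independent cascade (IC) or linear threshold (LT) model [8].

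**Definition 1** (BIM). *Find a feasible set $S_{opt}$ that maximizes $\sigma$.*

The algorithms work with a collection $\mathcal R$ of subsets of $V$, called *reverse reachable (RR) sets* [4]. The *coverage* $\Lambda(S)$ counts the members of $\mathcal R$ that meet $S$. Until Section 4, $\mathcal R$ is an arbitrary finite collection.

The *gain* of $u$ at $S$ is $\Lambda(u|S)=\Lambda(S\cup\{u\})-\Lambda(S)$, and its *ratio* is $\Lambda(u|S)/c(u)$. Coverage is monotone and submodular: gains are nonnegative and do not increase as $S$ grows. Consequently, for all $S,T\subseteq V$,

$$\sum_{u\in T}\Lambda(u|S)\ \ge\ \Lambda(T)-\Lambda(S). \tag{2}$$

### 2.2 Existing Solutions Revisited

**Algorithms.** Both algorithms start from $S=\emptyset$ and break ties arbitrarily.

- *Budgeted greedy* [9], [3, Algorithm 2] examines every node once. It always takes an unexamined node of largest current ratio, and adds it to $S$ if it fits.
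- *Budgeted threshold-greedy* [3, Algorithm 4] adapts the method of [1]. Let $d_{max}=\max_v\Lambda(\{v\})/c(v)$ and $d_{min}=1/\max_v c(v)$. The algorithm goes through the thresholds $w=d_{max}(1-\xi)^j$, $j=0,1,\dots$, as long as $w\ge(1-\xi)d_{min}$. For each $w$, it scans $V$ and adds every node that fits and has current ratio at least $w$. A scan is abandoned if the remaining budget is less than the cost of the cheapest node.

Each algorithm returns the better of $S$ and the best feasible singleton.

**Analyses.** The two shortest routes that we know both begin with an exponential bound. For a comparison set $T$ whose nodes are still available, each greedy choice $v$ multiplies a positive gap $\Lambda(T)-\Lambda(S)$ by at most $1-c(v)/c(T)$. Solving this recurrence gives

$$\Lambda(S)\ge\big(1-e^{-c(S)/c(T)}\big)\Lambda(T).$$

Wolsey [15] takes $T$ to be an optimal set. He proves a second bound for the first rejected node and minimizes the better of the two bounds over the budget spent. This gives about $0.358$; see [2, Proposition 7] for a concise account.

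The other route sets one optimal node aside and applies the recurrence to the remaining value, as in Feldman et al. [6, Lemma 5]. It gives the ratio $(e-1)/(2e-1)\approx0.387$ of Cohen and Katzir [5].

## 3. PROPOSED ANALYSIS

### 3.1 Overview

We set aside the costliest optimal node, a device used in [6, 10, 16], and obtain the standard lower bound on each greedy gain [11, 15]. We then express that bound through the gains *still to come*. Discarding those gains would prove only $1/3$ when $\alpha=1$. Bounding them by the same inequality proves $3/8$.

### 3.2 A Common Selection Property

Let $v_1,\dots,v_\ell$ be the nodes added to $S$, in order, and let $S_i=\{v_1,\dots,v_i\}$. We need just one fact about this sequence.

**Lemma 1.** *Let $\alpha=1$ for budgeted greedy, and $\alpha=1-\xi$ for budgeted threshold-greedy with $\xi\in(0,1)$. Suppose that $u$ fits $S_{i-1}$ and has ratio $r>0$ there, where $1\le i\le\ell+1$. Then $v_i$ exists, and its ratio at $S_{i-1}$ is at least $\alpha r$.*

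*Proof.* Since $r>0$, we have $u\notin S_{i-1}$. Moreover, $u$ fits each of $S_0,\dots,S_{i-1}$, with ratio at least $r$.

Budgeted greedy therefore has neither added nor discarded $u$ on reaching $S_{i-1}$, and cannot discard it there. So it adds another node, whose ratio is at least that of $u$.

For threshold-greedy, gains are integers, so $d_{min}\le r\le d_{max}$. Hence one of the thresholds satisfies $\alpha r\le w\le r$. While the current set is one of $S_0,\dots,S_{i-1}$, no scan is abandoned, and the scan at $w$ would accept $u$. Thus $v_i$ is added during that scan or earlier, at a threshold of at least $w$. □

### 3.3 Approximation Guarantee

**Theorem 1.** *Run either algorithm on a coverage instance with positive costs, and let $\alpha$ be as in Lemma 1. The coverage $M$ of the returned set satisfies*

$$M\ \ge\ \frac{3\alpha}{3+5\alpha}\,\Lambda(O)\qquad\text{for every feasible set } O.$$

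*Proof.* We may assume $O\neq\emptyset$. Let $o$ be a costliest node of $O$, and put $T=O\setminus\{o\}$ and $D=\Lambda(T)-M$. Since $\Lambda(\{o\})\le M$,

$$\Lambda(O)\le\Lambda(\{o\})+\Lambda(T)\le 2M+D. \tag{3}$$

The claimed ratio is below $1/2$, so we may assume $D>0$, and hence $c(T)>0$. Write

$$g_i=\Lambda(v_i|S_{i-1}),\qquad x_i=\alpha\,c(v_i)/c(T).$$

As long as $c(S_{i-1})\le c(T)$, every node of $T$ fits $S_{i-1}$, because $c(T)+c(o)\le B$. By (2), one of these nodes has ratio at least $(\Lambda(T)-\Lambda(S_{i-1}))/c(T)>0$. By Lemma 1, $v_i$ exists and

$$g_i\ge x_i\big(\Lambda(T)-\Lambda(S_{i-1})\big).$$

The algorithm therefore reaches a first index $k$ with $c(S_k)>c(T)$, that is, with $x_1+\dots+x_k>\alpha$. As $\Lambda(T)=D+M\ge D+\Lambda(S_k)$, we obtain

$$g_i\ \ge\ x_i\,(D+g_i+\dots+g_k)\qquad(1\le i\le k). \tag{4}$$

In particular, $g_j\ge x_jD$ for all $j\le k$. Substitute this into the right side of (4) and sum over $i$:

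$$M\ \ge\ \sum_{i\le k}g_i\ \ge\ D\Big(\sum_{i\le k}x_i+\sum_{i\le j\le k}x_ix_j\Big)\ \ge\ D\Big(\alpha+\frac{\alpha^2}{2}\Big). \tag{5}$$

The last step uses $2\sum_{i\le j}x_ix_j\ge(\sum_i x_i)^2$. Hence

$$D\le\Big(\frac1\alpha-\frac1{2+\alpha}\Big)M\le\Big(\frac1\alpha-\frac13\Big)M,$$

and (3) gives $\Lambda(O)\le(\frac53+\frac1\alpha)M$. □

For budgeted greedy, (5) says that $D\le\frac23M$, so $\Lambda(O)\le\frac83M$. The proof applies unchanged to any nonnegative monotone submodular objective, provided the selected sequence has the property in Lemma 1.

**Recovering the original constants.** It remains to compare our ratio with (1). Exponentials appear here only because they occur in the definition of $\rho$.

**Corollary 1** ([3, Theorems 1 and 2]). *For all $\alpha\in(0,1]$, we have $\frac{3\alpha}{3+5\alpha}>\rho(\alpha)$. Hence, for coverage with positive costs, budgeted greedy is $\rho(1)$-approximate, and budgeted threshold-greedy is $\rho(1-\xi)$-approximate for every $\xi\in(0,1)$.*

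*Proof.* For $y>0$, we have $\frac1{1-e^{-y}}=\frac12+\frac12\coth\frac y2\ge\frac12+\frac1y$. Apply this to the first expression in (1) if $\eta\le\frac49$, and to the second otherwise. Since $\alpha\le1$,

$$\frac1{\rho(\alpha)}\ \ge\ \min\Big\{\frac12+\frac9{4\alpha},\ \frac9{10}+\frac9{5\alpha}\Big\}\ \ge\ \frac{17}{10}+\frac1\alpha\ >\ \frac53+\frac1\alpha.\qquad\square$$

## 4. SAMPLE SIZE ANALYSIS

The passage from coverage to expected influence is standard, and we follow Tang et al. [13]. Let $k_{max}$ be the largest size of a feasible set.

**Theorem 2.** *Consider the IC or LT model with positive costs, and let $\alpha$ be as in Lemma 1. Let $0<\epsilon<\gamma\le\frac{3\alpha}{3+5\alpha}$ and $0<\delta<1$. Suppose that $\mathcal R$ consists of a fixed number $\theta$ of independent random RR sets, where*

$$\theta\ \ge\ \frac{2n}{\epsilon^2k_{max}}\left(\gamma\sqrt{\ln\tfrac2\delta}+\sqrt{\gamma\big(k_{max}\ln n+\ln\tfrac2\delta\big)}\right)^2 .$$

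*Then, with probability at least $1-\delta$, the returned set has expected influence at least $(\gamma-\epsilon)\,\sigma(S_{opt})$.*

The proof is in the appendix. Taking $\gamma=\rho(\alpha)$ gives the guarantee and sample size of [3, Lemma 7].

## 5. RELATED WORK

Wolsey [15] gives an early constant guarantee for greedy selection combined with a singleton, and Khuller et al. [9] study the method for coverage. The guarantee for budgeted greedy has since been raised to $0.387$ [5], $0.405$ [12], and $0.427$ [6]. Kulik et al. [10] prove an upper bound of $0.42945$. Recently, Baliga et al. [2] determine the exact ratio, about $0.42944$, with a computer-assisted proof. Theorem 1 does not improve on these four lower bounds.

The closest arguments to ours are those of Yaroslavtsev et al. [16] and Feldman et al. [6, Lemma 5 and Theorem 7]. Our proof follows their setup until (4). With that setup, a direct summation gives $1/2$ for a stronger algorithm, which tries to extend every greedy prefix by one extra node. For the plain greedy set, [6] solves the recurrence instead.

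The step that we have not seen in earlier analyses of these algorithms is (5), which makes summation sufficient here too. Substituting an inequality into itself is a classical device, familiar from Picard iteration and proofs of Grönwall's inequality. Solving (4) completely would replace $\alpha+\alpha^2/2$ by $e^\alpha-1$ and recover the constant of [5] at $\alpha=1$. Relative to that route, we give up about $0.012$ in the ratio to remove the recurrence and its exponential estimate. Relative to Wolsey's route, we also remove the bound for the rejected node and the final minimization.

## 6. CONCLUSIONS

We have proved both coverage guarantees of Bian et al., with the larger ratios $3/8$ and $3(1-\xi)/(8-5\xi)$, for positive costs and all $\xi\in(0,1)$. Once the costliest optimal node is set aside, it suffices to use the greedy inequality twice.

## 7. APPENDIX

**Proof of Theorem 2.** We use two published facts.

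- Under the IC and LT models, a random RR set meets a fixed set $X$ with probability $\sigma(X)/n$ [4, 14]. Thus $\Lambda(X)$ is binomial with mean $\theta\sigma(X)/n$.
- If $Y$ is binomial with mean $\nu>0$, and $t>0$, then $\Pr[Y\le\nu-t]\le e^{-t^2/(2\nu)}$ and $\Pr[Y\ge\nu+t]\le e^{-t^2/(2\nu+2t/3)}$ [7, Theorem 2.1].

Let $\mu=\theta\sigma(S_{opt})/n$. Seeds are always active, so $\mu\ge\theta k_{max}/n$. Put

$$t_1=\sqrt{2\mu\ln\tfrac2\delta},\qquad t_2=\sqrt{2\gamma\mu\big(k_{max}\ln n+\ln\tfrac2\delta\big)}.$$

The assumption on $\theta$ gives $\gamma t_1+t_2\le\epsilon\mu$. The lower tail bound gives $\Pr[\Lambda(S_{opt})\le\mu-t_1]\le\delta/2$.

Call a feasible set $X$ *bad* if $\sigma(X)<(\gamma-\epsilon)\sigma(S_{opt})$. For a nonempty bad set, the upper tail bound and $t_2\le\epsilon\mu$ give

$$\Pr\big[\Lambda(X)\ge(\gamma-\epsilon)\mu+t_2\big]\le e^{-t_2^2/(2\gamma\mu)}=\frac{\delta}{2n^{k_{max}}}.$$

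This event is impossible for the empty set, and there are at most $n^{k_{max}}$ nonempty feasible sets. So, with probability at least $1-\delta$, every bad set $X$ satisfies

$$\Lambda(X)<(\gamma-\epsilon)\mu+t_2\le\gamma(\mu-t_1)<\gamma\Lambda(S_{opt}).$$

By Theorem 1 with $O=S_{opt}$, the returned set is then not bad. □
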